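# The multipartite travelling salesman problem on Van der Veen matrices: Even and odd numbers of colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $r$-partite travelling salesman problem, $n=rk$ cities are split into $r$ colour classes of equal size, which a tour must visit in a prescribed cyclic order. Deineko, Klinz and Woeginger solved the case $r=2$ on Van der Veen distance matrices when each city is coloured by the parity of its index. We ask what happens when parity is replaced by the residue modulo $r$. For every even $r$ we find an optimal tour in $O(n^2/r)$ time. For odd $r$ the problem is strongly NP-hard if $r$ is part of the input. For each fixed odd $r\ge 7$ it has no polynomial time algorithm unless the Exponential Time Hypothesis fails. Only the values $r=3$ and $r=5$ remain unclassified.

**Keywords.** Combinatorial optimisation, multipartite travelling salesman problem, Van der Veen matrix, pyramidal tour, Exponential Time Hypothesis.

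## 1 Introduction

The *travelling salesman problem* (TSP) asks for a shortest round trip through $n$ cities with given distances. Although it is NP-hard, it becomes easy when the distances obey suitable linear inequalities (see [1, 2, 7]). One such system of inequalities is due to Van der Veen [14]. It guarantees an optimal tour that is *pyramidal*, meaning that the city indices first increase and then decrease.

In the *$r$-partite TSP* the cities come in $r$ colours, and the tour must run through the colours $1,2,\dots,r$ again and again. The case $r=2$ is the *bipartite TSP* (BTSP). We study the *mod-$r$ TSP*, in which the colour of a city is its index modulo $r$.

**Motivation and previous work.** The BTSP models a crane or a robot that alternates between picking an item up and putting it down. If every item must pass intermediate stations, each usable once, the work cycle has $r>2$ stages.

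Solvable cases of the BTSP begin with the shoelace problem of Halton [8] and its extensions [4, 12]. García and Tejel [5] gave an $O(n^6)$ algorithm for distances with the quadrangle property, which covers points in convex position. Our starting point is the paper of Deineko, Klinz and Woeginger [3]. They proved that the BTSP is NP-hard on Van der Veen matrices, whereas the *even-odd BTSP*, our mod-2 TSP, has an optimal pyramidal tour and is solvable in $O(n^2)$ time.

For more colours, Schibler, Suri and Xue [13] studied the approximability of the *polychromatic TSP*, in which the cyclic order of the colours may also be chosen. We know of no earlier work on structured distance matrices with $r\ge3$.

The colouring in [3] has two special features. It is periodic, and every feasible arc changes the parity of the index. The mod-$r$ TSP separates these features, since it always has the first and has the second only for even $r$.

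**Contribution and organisation of the paper.** We show that periodicity alone does not suffice. On Van der Veen matrices the mod-$r$ TSP is strongly NP-hard when $r$ is odd and part of the input. For each fixed odd $r\ge7$, the Exponential Time Hypothesis rules out running time $S^{o(\log S)}$, where $S$ is the input length. In contrast, all even $r$ are handled by one algorithm with running time $O(n^2/r)$. For $r=2$ this recovers the time bound of [3]. We do not settle $r=3$ and $r=5$.

The algorithm uses subtour patching in the spirit of Gilmore and Gomory [6], together with the standard dynamic programme for pyramidal tours [7]. The lower bound places $g$ parallel carriers of information in an instance of size $2^{O(g)}$. A similar trade-off underlies the lower bound of Kisfaludi-Bak [10] for independent sets in the hyperbolic plane. The idea of enforcing consistency through inequalities comes from grid tiling reductions [11].

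Section 2 fixes the notation. Section 3 treats odd $r$, Section 4 treats even $r$, and Section 5 lists open questions.

## 2 Definitions and preliminaries

All distance matrices $C=(c_{ij})$ are symmetric. A *tour* is a cyclic permutation $\tau$ of the cities $1,\dots,n$. Its *arcs* are $i\to\tau(i)$ and its length is $\sum_i c_{i\tau(i)}$. In the mod-$r$ TSP we have $n=rk$ with $r,k\ge2$, and $\tau$ is *feasible* if
$$\tau(i)\equiv i+1 \pmod r\qquad\text{for all } i .$$
A tour on a set of consecutive integers is *pyramidal* if it ascends from the smallest element to the largest and then descends to the smallest.

The matrix $C$ is a *Van der Veen matrix* if
$$c_{ij}+c_{j+1,l}\le c_{il}+c_{j,j+1}\qquad\text{for all } i<j<j+1<l. \tag{1}$$
Replacing $c_{ij}$ by $c_{ij}-u_i-u_j$ preserves (1) and changes the weights of all perfect matchings by the same amount. The choice $u_1=0$, $u_{j+1}=c_{j,j+1}-u_j$ *normalises* the matrix, so that
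$$c_{j,j+1}=0\ \text{ for all } j,\qquad c_{il}\ge c_{ij}+c_{j+1,l}\ \text{ for all } i<j<j+1<l. \tag{2}$$

If the ends of an edge or arc lie on a line, its *span* is the closed interval between them.

We use the Exponential Time Hypothesis (ETH) through the following consequence, due to Impagliazzo, Paturi and Zane [9]: 3-SAT instances with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$.

## 3 Hardness results for an odd number of colours

**Theorem 3.1.** *Consider the mod-$r$ TSP on Van der Veen matrices.*

*(a) It is strongly NP-hard if $r$ is odd and part of the input.*

*(b) Let $r\ge7$ be odd and fixed. Unless the ETH fails, it cannot be solved in time $S^{o(\log S)}$, where $S$ is the input length.*

Throughout this section $r=2h+1$. For odd $r$ a tour can move among the even cities alone. On these cities we shall be free to choose any non-positive distances that are monotone under inclusion of spans. Such distances can force arcs one after another, provided that the span of each arc contains no other arc that is still available.

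The proof has five steps. We turn a formula into a network of constraints and draw the network on a line. We then replace its vertices by gadgets, realise the gadgets by feasible arcs, and define the distances.

### Step 1: Networks

A *network* consists of a simple graph with degrees 2 and 3, an integer $N$, and a binary relation on $\{1,\dots,N\}$ for each edge. At each vertex of degree 3, one edge end is called the *tap*. All other edge ends are *main*. A *solution* gives every edge end a value in $\{1,\dots,N\}$ so that the two values on each edge satisfy its relation and the following holds.

> **(V)** At each vertex the two main values are equal, and the tap value, if there is one, is not larger.

An edge can be subdivided without affecting solvability: one part keeps the relation and the other receives the equality relation.

**Lemma 3.2.** *Let the clauses of a 3-CNF formula be split into $g\ge3$ groups, each satisfiable and of size at most $\lambda$. In time polynomial in $g$ and $N=8^\lambda$ one can construct a cubic network with $2g(g-1)$ vertices that is solvable if and only if the formula is satisfiable. Its vertices can be placed on a line so that the edges form $3g+1$ classes, each with pairwise disjoint spans.*

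*Proof.* For each group, list the satisfying assignments of its variables, repeating entries to obtain exactly $N$. For every ordered pair $(a,b)$ of distinct groups, create a vertex $u_{ab}$ belonging to $a$ and a vertex $v_{ab}$ belonging to $b$. Place them next to each other and join them by an edge whose ends are taps. Join the vertices belonging to each group from left to right, and close this path to a cycle. Each cycle needs three classes, and the tap edges form one more.

At each vertex, number the list of its group by $1,\dots,N$. The relation on a cycle edge says that both values name the same entry. The main values therefore select one assignment $X_a$ for each group $a$.

For a pair $(a,b)$, let $f(X)$ be the restriction of $X$ to the variables shared by the two groups, read as a binary number. Choose the numbering so that $f$ is non-decreasing at $u_{ab}$ and non-increasing at $v_{ab}$. The relation on $u_{ab}v_{ab}$ says that the entry named at $u_{ab}$ has $f$-value at least that of the entry named at $v_{ab}$. Suitable tap values then exist exactly when $f(X_a)\ge f(X_b)$. The pair $(b,a)$ gives the reverse inequality. Hence the network is solvable exactly when the $X_a$ can be chosen to agree on all shared variables. $\square$

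### Step 2: Layouts

An *$m$-layout* of a graph places its vertices at distinct points of a line, gives each edge a *label* from $\{1,\dots,m\}$, and orders the edges so that the following holds.

> **(L)** The span of an edge $e$ contains no end of an earlier edge with the label of $e$. For every other label, it contains at most one end of the earlier edges with that label.

In particular, edges with a common vertex have different labels. For each label, call its edge ends alternately *tail* and *head* from left to right, starting with a tail. By (L), appending an edge adds two consecutive ends to this sequence. So each edge has one tail and one head, and appending edges never changes the type of an existing end. A layout is *pure* if at each vertex all ends have the same type.

**Lemma 3.3.** *The network of Lemma 3.2 has*

*(a) a subdivision with $O(g^2)$ vertices and a pure layout in which all labels are distinct;*

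*(b) a subdivision with $2^{O(g)}$ vertices and a pure 3-layout.*

*Both can be constructed in time polynomial in their size.*

*Proof.* (a) Subdivide every edge once and put the old vertices to the left of the new ones. Give each edge its own label and order the edges by non-increasing length. No span contains both ends of an earlier edge, so (L) holds. All ends at old vertices are tails, and all others are heads.

(b) We start from the vertices of the network, without edges, and append edges one at a time. The following operations respect (L).

- *Extend* a vertex of degree at most 2: using a label missing there, join it to a new vertex immediately to its left or right. One side makes the new end at the old vertex a tail, and the other makes it a head.
- *Bridge* a vertex of degree at most 2: using a label missing there, join two new vertices placed immediately on either side of it.
- *Link* two vertices of degree 1 that are consecutive on the line: if their labels differ, join them using the third label. Otherwise, first extend one of them towards the other and use the new vertex instead.

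Two vertices of degree 1 can thus be *connected* by a path whenever all vertices between them have degree at most 2. We bridge each of these vertices and link the consecutive pieces. This creates at most three new vertices per old vertex in the interval concerned.

Let $p$ be the $i$-th network vertex from the left. Extend it twice, so that both ends at $p$ are tails if $i$ is odd and heads if $i$ is even. Beside these three vertices add a separate edge $qq'$. The two neighbours of $p$ and the vertex $q'$ serve as terminals for the three network edges at $p$.

After doing this for all $p$, process the $3g+1$ classes in turn and connect the two terminals of each edge. No vertex of degree 3 arises. The spans within a class are disjoint, so each class multiplies the number of vertices by at most 4. Finally, extend each $p$ towards its vertex $q$ and connect the new vertex to $q$. No vertex of degree 3 lies between these two. We obtain a subdivision with $2^{O(g)}$ vertices.

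All new vertices have degree 2, so the number of edge ends to the left of $p$ is congruent to $i-1$ modulo 2. An end is a tail exactly when an even number of ends with its label lie to its left. For the first two labels at $p$ this number is congruent to $i-1$, and hence the same holds for the third. So the three ends at $p$ have the same type.

It remains to treat a vertex of degree 2 that carries a tail and a head. Split it into two consecutive vertices, one for each end. In either order this preserves (L) and all types. Link the two vertices using the third label, and choose their order so that tail meets tail and head meets head. $\square$

From now on we fix a network with a pure $m$-layout, where $h>m\ge3$ or $h=m=3$.

### Step 3: Junctions and wires

A *word* is a sequence of *stubs*. Each stub has a label and is a tail or a head, and the stubs of each label read tail, head, …, tail, head. A label is *open* at a gap of the word if an odd number of its stubs lie to the left, and *closed* otherwise. An *arc* leads from a tail to a head with the same label. A *wire* leads from a head to a tail with any label; we also allow wires to start at $-\infty$ or end at $+\infty$. A wire is *forward* if it runs from left to right, and *backward* otherwise. In Step 4 each wire becomes a forced path.

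Put $J=4N$. Consider a vertex of degree $d$ whose ends are tails. Number these ends $1,\dots,d$, with the main ends first. Replace the vertex by the *junction*
$$X_0\,Y_1\,X_1\,Y_2\cdots Y_J\,X_J,\qquad X_j=x^d_j\cdots x^1_j,\qquad Y_j=y^d_j\cdots y^1_j .$$
Here $x^s_j$ is a tail and $y^s_j$ is a head, both with the label of the $s$-th end. For $1\le j\le J$ add the wires
$$y^s_j\to x^{s+1}_j\quad(s<d),\qquad y^d_j\to x^1_{j-1}.$$
Wires of the first kind are forward. Those of the second kind are backward and join consecutive stubs with different labels.

For a vertex whose ends are heads, take the mirror image of this junction, exchange tails and heads, and reverse the wires. Forward wires remain forward. The junctions, in the order of the layout, form a word.

A *short arc* joins two successive stubs of one label within a junction. In the junction displayed above, the short arcs of the $s$-th end form an undirected path on $2J+1$ stubs. A maximum matching of this path misses exactly one stub $x^s_{i_s}$. It is determined by the *index* $i_s$ and consists of
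$$x^s_j\to y^s_{j+1}\quad(j<i_s),\qquad x^s_j\to y^s_j\quad(j>i_s).$$
Mirrored junctions are treated symmetrically.

A *configuration* chooses an index for every edge end. It consists of the corresponding short arcs and, for each edge, the *long arc* between its two missed stubs. A main value $v$ is encoded by the index $4v$, and a tap value $v$ by the index $4v-2$. A long arc is *good* if its two indices encode a pair in the relation of its edge, and *bad* otherwise. A configuration is *good* if all its long arcs are good.

**Lemma 3.4.** *In a good configuration, the short arcs and wires of a junction contain a cycle if and only if (V) fails at its vertex. If (V) holds, they form $d$ paths. These lead from $x^1_J$, $x^2_0$ and (for $d=3$) $x^3_0$ to the missed stubs of the first, second and third end, respectively. In a mirrored junction the paths are reversed.*

*Proof.* All indices are even, and a tap index never equals a main index. If (V) fails, some index $i_s$ therefore exceeds all others by at least 2. Start at $x^1_j$ with $j=i_s-1$ and follow $d$ short arcs and $d$ wires. The $s$-th short arc raises the subscript by one, the other short arcs keep it, and the last wire lowers it by one. This closes a cycle.

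If (V) holds, then $i_1=i_2=i$, and $i_3<i$ when $d=3$. The path from $x^1_J$ descends through all stubs with subscript greater than $i$ and ends at $x^1_i$. A walk from $x^1_j$ with $j<i$ either stops, or next meets a tail with superscript 1 at a larger subscript. Every cycle would contain such a tail, so there is no cycle. For $d=3$, the path from $x^3_0$ passes $x^3_2,x^3_4,\dots$ and ends at $x^3_{i_3}$. The remaining path starts at $x^2_0$ and must end at $x^2_i$. $\square$

Thus every solution of the network yields one path per edge, leading from an unwired tail to an unwired head. The endpoints of these paths do not depend on the solution.

Next we complete the wiring and remove the backward wires. Take a gap, or two consecutive stubs with different labels, and a label $c$ not among theirs. To *insert a fixed arc* with label $c$ there, we add a new stub with label $c$ on each side and join the two by an arc. The tail is on the left if $c$ is closed there, and on the right if $c$ is open. The result is again a word.

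**Lemma 3.5.** *By inserting linearly many fixed arcs, and by adding and rerouting wires, one can achieve the following in polynomial time.*

1. *Each stub lies on exactly one wire, all wires are forward, and exactly $h$ wires start at $-\infty$.*
2. *At every gap, fewer than $h$ labels are open.*
3. *A good configuration, together with the fixed arcs and wires, is acyclic if and only if it encodes a solution.*

*Proof.* We proceed in three rounds.

(i) This round is needed only if $h=m=3$. Consider a gap between two junctions at which all labels are open. It lies between a tail and a head, both unwired. If they have the same label, insert a fixed arc with another label into the gap. This leaves two such gaps, each between stubs with different labels. Around the two stubs at each such gap, insert a fixed arc with the third label. All gaps affected by this now have a closed label.

(ii) The unwired stubs form a word of their own, and at each of its gaps fewer than $h$ labels are open. For $h>m$ this is clear. For $h=m=3$, each junction contributes only tails or only heads. So three labels could be open only between junctions, and round (i) has removed those gaps.

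Pair the unwired tails with the unwired heads as prescribed by the fixed arcs and by the path endpoints of Lemma 3.4. Regard each pair as a path. Scan the unwired stubs from left to right, starting with $h$ pending wires from $-\infty$. At a head, start a new wire. At a tail, at least two wires are pending, because fewer than $h$ labels are open after it. At most one of them would close a cycle, and we end a different one at this tail. The wires left over go to $+\infty$. By Lemma 3.4, property 3 now holds.

(iii) Each backward wire $y\to x$ joins consecutive stubs $x\,y$ with different labels. Choose a third label $c$.

Suppose that $c$ is closed there. At every gap, the number of forward wires minus the number of backward wires equals $h$ minus the number of open labels. Hence some forward wire passes over both $x$ and $y$. Insert a fixed arc with label $c$ around $x\,y$ and route this wire through it.

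In either case $c$ is now open at $x\,y$. Insert a fixed arc $x'\to y'$ with label $c$, giving the sequence $y'\,x\,y\,x'$. Replace the wire $y\to x$ by the forward wires $y\to x'$ and $y'\to x$.

These operations only subdivide wires, so property 3 persists, and property 1 now holds. For $h=m=3$, the only gaps with three open labels after round (i) were those between such stubs $x$ and $y$. There $c$ is now closed, while in each new gap the label of $x$ or of $y$ is closed. This gives property 2. $\square$

### Step 4: Realising the wires

Consider *positions* $1,\dots,M$, where $M$ is a multiple of $r$. Call an arc $p\to p'$ *legal* if $p'-p\equiv h\pmod r$. The shortest legal arcs are $p\to p+h$ and $p\to p-h-1$; all others have length at least $3h+1$. *Block* $b\ge0$ consists of the positions $br+1,\dots,br+r$. For $1\le s\le h$ put
$$P(s,b)=br+s,\qquad Q(s,b)=br+s+h .$$

We place the stubs of the word in their order, at most one per block, and leave the first and last blocks empty. A tail with label $s$ in block $b$ is placed at $P(s,b)$, and a head at $Q(s,b)$. An arc from a tail to a head is then legal exactly when their labels agree.

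Let $O_b$ be the set of labels open between blocks $b$ and $b+1$, with $O_{-1}=\emptyset$. The *base arcs* are

- $p\to p+h$, for all $p\le M-h$ congruent to one of $h+1,\dots,r$;
- $P(s,b)\to Q(s,b)$, for $s\in\{1,\dots,h\}\setminus(O_{b-1}\cup O_b)$;
- $P(s,b+1)\to Q(s,b)$, for $s\in O_b$.

They are legal, and no two of them leave or enter the same position. The positions without an outgoing base arc are the tails of the word and the last $h$ positions. Those without an incoming base arc are the heads of the word and the first $h$ positions.

**Lemma 3.6.** *The stubs can be placed, using $O(h)$ blocks per stub, so that the base arcs form no cycle and their maximal paths join the stubs exactly as the wires do.*

*Proof.* Read $s$ cyclically in $\{1,\dots,h\}$. Base arcs of the first kind lead from $Q(s,b)$ to $P(s-1,b+1)$, in one step if $s>1$ and in two steps if $s=1$. If $s-1\in O_b$, the path returns to $Q(s-1,b)$ and continues in the same way. Since $|O_b|<h$, it reaches $P(s',b+1)$, where $s'$ is the first of $s-1,s-2,\dots$ outside $O_b$. From there it never returns to block $b$. So there is no cycle.

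It also follows that one path arrives at each $P(s,b+1)$ with $s\notin O_b$, and that an empty block shifts these paths cyclically among the values $s\notin O_b$.

Now place the stubs from left to right. The paths starting at positions $1,\dots,h$ represent the wires from $-\infty$, and each head starts a new path. Before a tail with label $s$, this label is closed. We leave fewer than $h$ blocks empty, until the path representing the required wire arrives at a position $P(s,b)$, and place the tail there. The paths that remain end in the last block. $\square$

### Step 5: The distances

We arrange arcs in *levels* $1,\dots,L$, in the following order:

- one level containing all base arcs;
- one level for each fixed arc, in reverse order of insertion;
- one level containing all short arcs;
- one level for each edge, in the reverse of the layout order, containing all its possible long arcs.

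Let $G_\ell$ be the set of intervals $[p,p']$, $p<p'$, contained in the span of an arc of level at most $\ell$. An arc *lies in* $G_\ell$ if its span does. A *matching* is now a set of legal arcs no two of which leave or enter the same position. Its *profile* is the vector whose $\ell$-th entry counts its arcs in $G_\ell$.

**Lemma 3.7.** *A matching has lexicographically largest profile if and only if its arcs in $G_L$ are the base arcs, the fixed arcs and the arcs of a configuration.*

*Proof.* We go through the levels. A base arc of length $h$ has no other legal arc in its span. The span of $P(s,b+1)\to Q(s,b)$ contains two other legal arcs. They start at $Q(s,b)$ and $Q(s,b)+1$ and are base arcs of the first kind. So the first entry is largest exactly when all base arcs are used. Every further arc in $G_L$ must then join two stubs of the word.

At the level of a fixed arc, all fixed arcs inserted later are already in use. The unused stubs in its span are its own two ends and at most two more, whose labels differ from each other and from its own. So it is the only available arc in its span, and it must be used.

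The span of a short arc now contains $d+1$ unused stubs, of which only the outer two have equal labels. Hence the available arcs at this level are precisely the short arcs. Using as many as possible amounts to choosing an index for every edge end.

At the level of an edge $e$, the unused stubs correspond to the ends of $e$ and of the edges preceding $e$ in the layout. By (L), the only available arc within the spans of this level joins the two missed stubs of $e$. It must be used, and it is available for every choice of indices. $\square$

The proof also shows that the span of a short arc is maximal under inclusion in the set $G_\ell$ of its level.

Every junction stub belongs to an edge end. For such a stub at position $p$, put $\varphi(p)=p$ if this is the right end of its edge, and $\varphi(p)=-p$ otherwise. For $I=[p,p']$ define
$$q(I)=\begin{cases}3M+\varphi(p)+\varphi(p')&\text{if $I$ is the span of a short arc,}\\ p'-p+1&\text{if $I$ is the span of a bad long arc,}\\ p'-p&\text{otherwise.}\end{cases}$$
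Then $p'-p\le q(I)\le5M$. With $K=8M^2$, the *cost* of $I$, and of an arc with span $I$, is
$$\gamma(I)=q(I)-\sum_{\ell:\,I\in G_\ell}K^{L+1-\ell}\quad\text{for } I\in G_L,\qquad \gamma(I)=0\quad\text{otherwise.}$$

**Lemma 3.8.** *We have $\gamma(I)\le\gamma(I')\le0$ whenever $I\subseteq I'$. Moreover, one can compute in polynomial time a number $\Gamma$ such that a matching costs at most $\Gamma$ if and only if its arcs in $G_L$ are the base arcs, the fixed arcs and the arcs of a good configuration.*

*Proof.* Clearly $\gamma\le0$. Let $I\subsetneq I'\in G_L$. Every $G_\ell$ containing $I'$ contains $I$. If some $G_\ell$ contains $I$ but not $I'$, then $\gamma(I')-\gamma(I)\ge K-5M>0$. Otherwise $I$ is not the span of a short arc, by the maximality noted above. Then $q(I)$ is at most the length of $I'$, which is at most $q(I')$.

A matching has at most $M$ arcs. Suppose that its profile first falls below the largest profile in entry $\ell$. Then its cost exceeds that of every matching with largest profile by at least
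$$K^{L+1-\ell}-2MK^{L-\ell}-5M^2>0 .$$

It remains to compare configurations. A long arc with span $[p,p']$ has length $\varphi(p)+\varphi(p')$. Every configuration uses each junction stub once and has the same number of short arcs. Hence a matching with largest profile costs $\Gamma$ plus its number of bad long arcs, where $\Gamma$ does not depend on the configuration and can be computed from any one of them. $\square$

*Proof of Theorem 3.1.* Let $n=2M$ and identify position $p$ with the even city $n+2-2p$. Since $-2h\equiv1\pmod r$, the legal arcs are exactly the feasible arcs between even cities. The distance between two even cities is the cost of the interval between their positions. All other distances are 0.

We check (1). We have $c_{j,j+1}=0$, and all entries are non-positive. If $i$ or $l$ is odd, the right-hand side is 0. If both are even, one term on the left is 0 and the other is at most $c_{il}$, by Lemma 3.8. So $C$ is a Van der Veen matrix.

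*Claim.* There is a feasible tour of length at most $\Gamma$ if and only if the network is solvable.

*Proof of the Claim.* The arcs of such a tour between even cities form an acyclic matching of cost at most $\Gamma$. By Lemmas 3.8, 3.6 and 3.5, it contains a good configuration that encodes a solution.

Conversely, a solution gives an acyclic matching of cost $\Gamma$. Together with the odd cities, taken as single-vertex paths, it partitions the cities into paths. Form a directed multigraph on $\mathbb Z_r$ with one edge for each path, leading from the residue of its first city to the residue following that of its last city. All residue classes have the same size, so as many paths end in residue $\rho$ as start in residue $\rho+1$. The odd cities supply every edge $\rho\to\rho+1$. The multigraph is therefore balanced and connected, and an Euler tour joins the paths into a feasible tour. The added arcs have non-positive length. This proves the Claim.

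Now take a 3-CNF formula with $\mu\ge9$ clauses.

For (b), let $g=\lambda=\lceil\sqrt\mu\,\rceil$. If some group is unsatisfiable, reject. Otherwise use Lemma 3.3(b), which is possible since $h\ge3$. We get $n=2^{O(\sqrt\mu)}$ cities and distances with $O(n\log n)$ bits. The instance is built in time $2^{O(\sqrt\mu)}$, so an $S^{o(\log S)}$ algorithm would decide the formula in time $2^{o(\mu)}$.

For (a), let $g=\mu$ and $\lambda=1$. Use Lemma 3.3(a), with its $m=O(\mu^2)$ labels, and put $h=m+1$. The construction is then polynomial. Moreover, five levels suffice: the base arcs, the fixed arcs running leftwards, those running rightwards, the short arcs, and all long arcs. Indeed, the fixed arcs all come from round (iii), where insertions for different backward wires have disjoint spans. After the short arcs, only two stubs of each label are unused. So the proof of Lemma 3.7 still applies, and all distances are polynomially bounded. $\square$

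Adding a large constant to all off-diagonal entries shows that Theorem 3.1 also holds for positive distances satisfying the triangle inequality.

## 4 A polynomial time algorithm for an even number of colours

Let $r$ be even. *Row* $a$ consists of the cities $(a-1)r+1,\dots,ar$. For $s=1,\dots,r$, *layer* $s$ consists of the cities congruent to $s$ or $s+1$ modulo $r$. Write them as
$$x_1<y_1<x_2<y_2<\dots<x_k<y_k,$$
so that $x_a$ and $y_a$ lie in row $a$.

The arcs of a feasible tour from colour $s$ to colour $s+1$ match each $x_a$ with some $y_{\pi_s(a)}$. A feasible tour is thus described by $r$ permutations $\pi_1,\dots,\pi_r$ of the rows. Conversely, any $r$ permutations describe a collection of subtours. The identity permutations give one subtour for each row.

A *pyramidal chain* is specified by

- rows $1=t_0<t_1<\dots<t_p=k$;
- layers $s_1,\dots,s_p$ with $s_i\ne s_{i+1}$;
- for each $i$, a pyramidal tour $\sigma_i$ on the rows $t_{i-1},\dots,t_i$.

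The cycles $\sigma_i$ with $s_i=s$ are disjoint. We let $\pi_s$ consist of these cycles and fix all other rows.

Every pyramidal chain is a feasible tour. To see this, start from the identity permutations and install $\sigma_1,\sigma_2,\dots$ in turn. When $\sigma_i$ is installed, the arcs of layer $s_i$ in rows $t_{i-1},\dots,t_i$ are still in place and lie on distinct subtours. Exchanging their endpoints cyclically merges these subtours into one.

**Theorem 4.1.** *For even $r$, the mod-$r$ TSP on a Van der Veen matrix has an optimal tour that is a pyramidal chain. Such a tour can be found in $O(n^2/r)$ time.*

*Proof.* The parity of $r$ enters only through the following claim.

*Claim.* The submatrix induced by each layer is a Van der Veen matrix.

*Proof of the Claim.* Consecutive cities of a layer differ by $1$ or $r-1$, and both numbers are odd. So it suffices to show that
$$c_{ij}+c_{j'l}\le c_{il}+c_{jj'}\qquad\text{for } i<j<j'<l \text{ with } j'-j \text{ odd}.$$
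This inequality is unaffected by normalisation, so we may assume (2). By induction, (2) gives $c_{pq}\ge0$ whenever $q-p$ is odd. The case $j'=j+1$ is (1). For $j'\ge j+3$, two applications of (2) give
$$c_{il}\ge c_{ij}+c_{j+1,j'-1}+c_{j'l}.$$
Both $c_{j+1,j'-1}$ and $c_{jj'}$ are non-negative, and the Claim follows.

Normalise each layer separately. This changes the lengths of all feasible tours by the same amount. Let $d_s(a,b)$ be the normalised distance between $x_a$ and $y_b$ in layer $s$. We have to minimise $\sum_s\sum_a d_s(a,\pi_s(a))$, and (2) yields
$$
\begin{aligned}
d_s(a,a)&=d_s(a+1,a)=0,\\
d_s(a,b)&\ge d_s(a,t)+d_s(t+1,b) &&(a\le t<b),\\
d_s(b,a)&\ge d_s(b,t)+d_s(t,a) &&(a<t<b).
\end{aligned}
$$
Hence $d_s\ge0$. Call $(a,b)$ *ascending* if $a<b$ and *descending* if $a>b$. The inequalities have two further consequences.

- **(A)** An ascending pair costs at least as much as any ascending pair within its span.
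- **(D)** A descending pair costs at least as much as any family of descending pairs within its span whose spans have disjoint interiors.

Take an optimal tour, and call its pairs $(a,\pi_s(a))$ *old*. In each layer, the boundary between rows $t$ and $t+1$ is crossed by equally many ascending and descending old pairs. The tour is connected, so every boundary is crossed in some layer.

Put $a_0=1$. While $a_{i-1}<k$, choose an old ascending pair $e_i$ that crosses the boundary after row $a_{i-1}$, and let $a_i$ be the row in which it ends. The $a_i$ increase, so the $e_i$ are distinct. For each maximal run $e_i,\dots,e_j$ of pairs from one layer, take the pyramidal tour on the rows from $a_{i-1}$ to $a_j$ that ascends through $a_{i-1},a_i,\dots,a_j$ and descends through the other rows. Assign it to that layer. This defines a pyramidal chain.

We compare its cost with that of the old tour. By (A), each new ascending pair $(a_{l-1},a_l)$ costs no more than $e_l$. Fixed rows and descending pairs $(b,b-1)$ cost nothing.

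Consider any other new descending pair $(b,a)$, coming from the run $e_i,\dots,e_j$. The rows $a+1,\dots,b-1$ all belong to $\{a_i,\dots,a_{j-1}\}$. Write $b-1=a_l$. Then $e_{l+1}$ belongs to the run and crosses the boundary after row $b-1$. So some old descending pair of this layer crosses that boundary too. It cannot end in any of the rows $a+1,\dots,b-1$, because old ascending pairs of the same permutation end there. Its span therefore contains $[a,b]$.

Within a layer, the spans of the new descending pairs have disjoint interiors. By (D), their total cost is at most that of the old descending pairs. Hence the chain is optimal.

It remains to compute a cheapest chain. Let $E_s(t)$ be the least cost of a chain on rows $1,\dots,t$ whose last pyramidal tour is in layer $s$. For $t=\max(a,b)$, let $F_s(a,b)$ be the corresponding cost when the last pyramidal tour is unfinished, with its ascending part ending in $a$ and its descending part starting in $b$. Then $F_s(1,1)=0$, and for $t>1$
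$$E_s(t)=\min_{a\ne b,\ \max(a,b)=t}\bigl(F_s(a,b)+d_s(a,b)\bigr),\qquad F_s(t,t)=\min_{s'\ne s}E_{s'}(t).$$
From a state $(a,b)$ with $t=\max(a,b)$ we move to $(t+1,b)$ at cost $d_s(a,t+1)$, or to $(a,t+1)$ at cost $d_s(t+1,b)$. The optimum is $\min_s E_s(k)$.

There are $O(rk^2)$ states and transitions. For each $t$, all values $F_s(t,t)$ are obtained from the two smallest values $E_s(t)$. The running time is $O(rk^2)=O(n^2/r)$. $\square$

The proof applies without change to a layer formed by any two residue classes of opposite parity. This gives the following extension.

**Corollary 4.2.** *Let $r$ be even, and prescribe any cyclic order of the residues modulo $r$ in which even and odd residues alternate. On a Van der Veen matrix, a shortest tour that follows this order can be found in $O(n^2/r)$ time.*

## 5 Conclusion

The even-odd BTSP of [3] is the first member of an infinite family of solvable cases, one for every even number of colours. Under the ETH, no odd number of colours from seven on gives a polynomially solvable case, although the colouring is just as regular.

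Two questions remain. First, our construction needs three labels and has $(r-1)/2$ at its disposal, so it does not reach $r=3$ or $r=5$. Second, for fixed odd $r\ge7$ we have proved a quasi-polynomial lower bound but no matching upper bound. We do not know whether these cases are NP-hard or can be solved in time $n^{O(\log n)}$.
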